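# A Short Convergence Proof for Reactive Content Caching via Incremental Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Derakhshani and Lambotharan stated that the cache hit rate of their reactive caching algorithm converges to that of a scheme that knows the file popularities. This paper gives a short, self-contained proof for every fixed popularity profile on a finite library. The same proof covers time-varying profiles that stay bounded away from zero and have sublinear total variation, provided the learner is fed the current popularity of each requested file. We keep the original Lipschitz assumption, relax the finite aspect ratio of the contexts to a bounded first moment, and require that the initial clustering stage places only finitely many requests away from their cluster centers. Counterexamples show that neither this last condition nor either condition on time-varying profiles can be omitted.

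**Index Terms**—Content caching, context-aware learning, incremental clustering, regret analysis

## I. INTRODUCTION

An edge server stores only a small part of a content library and has to learn from its requests which files to keep. In the reactive scheme of Liu, Derakhshani and Lambotharan [1], requests are clustered online by context, and the popularity of a requested file is estimated by an average over its cluster. The file displaces the lowest-scored cached file if its estimate is higher. The main result of [1], Theorem 1, states that the expected cache hit rate (CHR) converges to the optimal one.

Two difficulties arise in proving this. The learner becomes ever more reluctant to open clusters, so its errors need not obviously vanish. Also, a cached file is rescored only when it is requested, so an old error can persist. We resolve each with one lemma.

### A. Related Works

The plan of bounding the learning error and then converting it into a CHR bound comes from Li *et al.* [2]. It is followed in [1] and here. The argument in [1], the only one we know for this theorem, combines a waiting-time lemma and its inductive appendix, a cluster-count bound adapted from [3, Theorem 3], a summation over phases, and a per-period inequality taken from [2, Proposition 2].

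Two of those steps cannot be reused as written. The bound $B^\mu$ in [1, Lemma 1] is applied with one exponent $\mu<1$ to growing values of $B$. However, when all $A_i=1$ in that lemma, the expectation being bounded approaches $(B-1)^2/B$ for long sequences. In addition, [1, Eq. (30)] is obtained by subtracting one lower bound from another.

Our proof draws on several earlier ideas. Balancing the probability of opening a cluster against its price is due to Meyerson [4]; see [5] for a recent account. Liberty *et al.* [3] raise the price in phases and control the clustering cost through its expected final value. Kulkarni and Posner [6] use covering numbers to bound average nearest-neighbor distances along arbitrary sequences, and our packing step is of that kind. Bura *et al.* [7] use our benchmark for fixed profiles and deduce optimal placement from accurate estimates, for a policy whose estimates are all kept current. Measuring nonstationarity by total variation follows [8].

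### B. Contributions

The introduction of [1] describes its theorem as holding for a given true popularity. Our results are as follows.

- We prove that statement for every library size, cache size and fixed profile (Theorem 1(a)). We assume Lipschitz popularities, contexts of bounded mean norm, and finitely many off-center assignments in the initial clustering stage. The last condition is tacit in [1], whose proof charges no error to that stage.
- The proof does not count clusters phase by phase and uses no result from [1]–[3]. Apart from elementary probability, it needs only Hardy's classical inequality.
- The same proof handles time-varying profiles with a positive lower bound and sublinear total variation, when the learner is fed current popularities (Theorem 1(b)).
- If Theorem 1 of [1] is read as allowing arbitrary time variation or an arbitrary initial clustering radius, it is false. We give counterexamples.

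Section II sets out the model, and Section III recalls the algorithms. Section IV contains the proof, Section V gives the counterexamples, and Section VI concludes.

## II. SYSTEM MODEL

The library is $\mathcal F=\{1,\dots,F\}$, and the cache holds at most $M\ge1$ files. Request $n$ asks for a file $f_n$ and carries a context $\nu_n\in\mathcal V\subseteq\mathbb R^d$. Let $\mathcal H_n$ be the history up to and including the processing of request $n$. The *popularity profile* at request $n$ is

$$p_n(f)=\Pr(f_n=f\mid\mathcal H_{n-1}).$$

The profile is *fixed* if all $p_n$ equal one deterministic distribution $p$.

With each request, the learner receives a value $q_n\in[0,1]$. In [1], $q_n$ is used both for the true popularity $p_n(f_n)$ and for the empirical frequency of $f_n$ among the first $n$ requests. For fixed profiles we treat both meanings.

Write $p(\mathcal S)=\sum_{f\in\mathcal S}p(f)$ and $Q(p)=\max_{|\mathcal S|\le M}p(\mathcal S)$. Let $\mathcal S_n$ be the reactive cache just before request $n$. The optimal scheme knows $p_n$ and always holds a maximizing set. The CHRs $H_N$ and $\tilde H_N$ of the optimal and reactive schemes over $N$ requests therefore satisfy

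$$\mathbb E[H_N-\tilde H_N]=\frac1N\sum_{n=1}^N\mathbb E\big[Q(p_n)-p_n(\mathcal S_n)\big]\ge0. \tag{1}$$

## III. POPULARITY LEARNING AND CACHING UPDATE ALGORITHMS

### A. Context-Aware Popularity Learning

Algorithm 1 of [1] has real parameters $\delta>0$ and $\xi>1$, and integer parameters $\kappa\ge2$ and $1\le z\le\binom\kappa2$. The first request opens a cluster with center $\nu_1$, and centers never move. For $n\ge2$, let $D_n$ be the distance from $\nu_n$ to the nearest existing center. Request $n$ either opens a cluster centered at $\nu_n$ or joins that nearest cluster, with ties broken by a fixed rule.

- *Initial stage.* While there are fewer than $\kappa$ centers, request $n$ opens a cluster if and only if $D_n>\delta$. When the $\kappa$th center is created, a threshold is set to the sum of the $z$ smallest distances between centers.
- *Main stage.* Afterwards, request $n$ opens a cluster with probability $\min(D_n/\Delta_n,1)$, where $\Delta_n$ is the threshold on its arrival. The threshold is multiplied by $\xi$ after each batch of $\kappa$ openings.

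The pseudocode of [1] uses batches of $\kappa+1$, but the batch size plays no role below. We index the threshold by requests and put $\Delta_n=0$ in the initial stage. The random choices use independent uniform variables, called *coins*, which are independent of the process $(f_n,\nu_n,q_n)_{n\ge1}$.

Let $C_n$ be the set of requests $j\le n$ in the cluster of request $n$. The popularity estimate is

$$\tilde q_n=\frac1{|C_n|}\sum_{j\in C_n}q_j. \tag{2}$$

Let $r_n$ be the distance from $\nu_n$ to the center of its cluster. Thus $r_n=0$ if request $n$ opens a cluster, and $r_n=D_n$ otherwise.

### B. Reactive Caching

In Algorithm 3 of [1], the cache starts empty, and each cached file carries a *score*, namely the estimate made at its latest request. An uncached requested file is admitted if there is room. If the cache is full, the file replaces a cached file of lowest score when $\tilde q_n$ is strictly larger than that score, and is refused otherwise.

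## IV. PERFORMANCE ANALYSIS

We first show that the total learning error is sublinear, and then bound the CHR loss linearly in that error.

### A. Learning Regret of File Popularity

**Assumption 1.** (Lipschitz continuity) *There is a $\beta>0$ such that, for all $j<n$,*

$$\mathbb E\big[\,|q_j-q_n|\;\big|\;\nu_1,\dots,\nu_n\big]\le\beta\|\nu_j-\nu_n\|.$$

This is Assumption 1 of [1], with the conditioning on the contexts made explicit.

**Assumption 2.** (Contexts and initialization) *There is an $L$ with $\mathbb E\|\nu_n\|\le L$ for all $n$. The number $T$ of initial-stage requests with $r_n>0$ is almost surely finite.*

The analysis in [1] treats the aspect ratio of $\mathcal V$, its largest distance divided by its smallest, as a finite constant. This makes $\mathcal V$ bounded and so implies the first condition. That condition also admits the unbounded contexts simulated in [1], which are request counts over fixed windows under Poisson arrivals. The second condition holds whenever the initial stage ends almost surely, or distinct contexts are more than $\delta$ apart.

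**Lemma 1.** *Let $a_n=\min(1,\beta r_n)$. Under Assumption 2,*

$$A_N:=\frac1N\sum_{n=1}^N\mathbb E[a_n]\longrightarrow0.$$

*Proof:* A main-stage request $j$ raises the threshold by at most $\xi\Delta_j$, and does so with conditional probability at most $D_j/\Delta_j$. Since $D_j\le\|\nu_j-\nu_1\|$, the expected increase is at most $2\xi L$. The starting value of the threshold, if set before request $n$, is at most $z\sum_{j<n}\|\nu_j\|$. Hence

$$\mathbb E[\Delta_n]\le cn,\qquad c=(z+2\xi)L. \tag{3}$$

Fix $\varepsilon>0$. Let $B_n$ be the event that request $n$ is in the main stage, $D_n>\varepsilon$ and $\|\nu_n\|\le1/\varepsilon$. Let $b_n$ be the probability that $B_n$ occurs and request $n$ opens a cluster. Centers opened in this way lie in a fixed ball and are more than $\varepsilon$ apart, so their number is bounded by a constant. Thus

$$\sum_{n\ge1}b_n<\infty. \tag{4}$$

On $B_n$, the opening probability is at least $1/(1+\Delta_n/\varepsilon)$. The Cauchy–Schwarz inequality and (3) give

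$$\Pr(B_n)^2\le\mathbb E\!\left[\frac{\mathbf 1_{B_n}}{1+\Delta_n/\varepsilon}\right]\mathbb E\big[1+\Delta_n/\varepsilon\big]\le(1+c/\varepsilon)\,n\,b_n .$$

By (4) and dominated convergence, $\sum_{n\le N}(n/N)b_n\to0$. So the averages of $\Pr(B_n)^2$ tend to zero, and by Cauchy–Schwarz so do the averages of $\Pr(B_n)$. Finally,

$$\mathbb E[a_n]\le\beta\varepsilon+\Pr(\|\nu_n\|>1/\varepsilon)+\Pr(B_n)+\Pr(n\text{ is in the initial stage},\ r_n>0).$$

The second term is at most $L\varepsilon$, and the last tends to zero because $T<\infty$ almost surely. Therefore $\limsup_N A_N\le(\beta+L)\varepsilon$ for every $\varepsilon>0$. ∎

We now use Hardy's inequality [9, Theorem 326]: for nonnegative $x_1,\dots,x_m$,

$$\sum_{k=1}^m\Big(\frac{x_1+\dots+x_k}{k}\Big)^2\le4\sum_{k=1}^m x_k^2. \tag{5}$$

**Proposition 1.** *Under Assumptions 1 and 2, $\sum_{n\le N}\mathbb E|\tilde q_n-q_n|=o(N)$.*

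*Proof:* Condition on $\nu_1,\dots,\nu_n$ and the coins. This fixes $C_n$ and $a_1,\dots,a_n$, and Assumption 1 still applies because the coins are independent of the requests. For $j\in C_n$ we have $\|\nu_j-\nu_n\|\le r_j+r_n$. The conditional mean of $|q_j-q_n|$ is thus at most $\min(1,\beta r_j+\beta r_n)\le a_j+a_n$. By (2),

$$\mathbb E|\tilde q_n-q_n|\le\mathbb E[a_n+\bar a_n],\qquad \bar a_n=\frac1{|C_n|}\sum_{j\in C_n}a_j. \tag{6}$$

Applying (5) within each cluster gives $\sum_{n\le N}\bar a_n^2\le4\sum_{n\le N}a_n^2\le4\sum_{n\le N}a_n$. By Cauchy–Schwarz, the average of (6) over $n\le N$ is at most $A_N+2\sqrt{A_N}$, which tends to zero by Lemma 1. ∎

### B. Learning Regret of CHR

A *round* is a block of consecutive requests in which every file occurs. Two accurate rounds repair any cache: the first clears out the old scores, and the second brings in the right files.

**Lemma 2.** *Let $p$ be a distribution on $\mathcal F$. If $|\tilde q_j-p(f_j)|\le\varepsilon$ throughout two consecutive rounds, then the cache $\mathcal S$ at their end satisfies*

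$$Q(p)-p(\mathcal S)\le2FM\varepsilon.$$

*Proof:* Take $t\in[0,1]$ at distance more than $\varepsilon$ from every $p(f)$, and call $f$ *heavy* if $p(f)>t$. During the two rounds, heavy files receive estimates above $t$, and all other files receive estimates below $t$. After the first round, every stored score is such an estimate.

In the second round, a heavy file can therefore be refused or evicted only if the cache is full of heavy files, and such a cache remains full of heavy files. Every heavy file is requested in that round. So $\mathcal S$ contains either $M$ heavy files or all of them. In both cases it contains at least as many heavy files as an optimal set $\mathcal S^*$.

It follows that the integrand in

$$Q(p)-p(\mathcal S)=\int_0^1\Big(|\{f\in\mathcal S^*:p(f)>t\}|-|\{f\in\mathcal S:p(f)>t\}|\Big)\,dt$$

is nonpositive outside a set of length at most $2F\varepsilon$. On that set it is at most $M$. ∎

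**Proposition 2.** *Suppose $p_n(f)\ge p_0$ for all $n$ and $f$, with a constant $p_0>0$. Put $u_j=|\tilde q_j-p_j(f_j)|+\|p_{j+1}-p_j\|_\infty$. Then*

$$\mathbb E[H_N-\tilde H_N]\le\frac{2F}{p_0N}\Big(1+2FM\sum_{j=1}^N\mathbb E[u_j]\Big). \tag{7}$$

*Proof:* For $j\ge0$, let $\tau_j$ be the number of requests after the $j$th that are needed to complete two rounds. Waiting in turn for files $1,\dots,F,1,\dots,F$ shows that $\mathbb E[\tau_j\mid\mathcal H_j]\le2F/p_0$.

For $n>\tau_0$, let $i$ be the largest index with $i+\tau_i<n$. The requests $j$ with $i<j<n$ split into two rounds, and by maximality each satisfies $n\le j+\tau_j$. By the triangle inequality, each also satisfies $|\tilde q_j-p_n(f_j)|\le\sum_{i<k<n}u_k$. Lemma 2, applied pathwise with $p=p_n$, gives

$$Q(p_n)-p_n(\mathcal S_n)\le2FM\sum_{j\ge1}u_j\,\mathbf 1\{j<n\le j+\tau_j\}.$$

For $n\le\tau_0$ the left side is at most $1$. Summing over $n$,

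$$\sum_{n=1}^N\big(Q(p_n)-p_n(\mathcal S_n)\big)\le\tau_0+2FM\sum_{j=1}^Nu_j\tau_j.$$

Since $u_j$ is $\mathcal H_j$-measurable, taking expectations and using (1) proves (7). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, together with one of the following conditions.*

*(a) The profile is fixed, and the values $q_n$ are either the true popularities or the empirical frequencies of the requested files.*

*(b) We have $q_n=p_n(f_n)$, all $p_n(f)$ are at least a constant $p_0>0$, and $\sum_{n\le N}\mathbb E\|p_{n+1}-p_n\|_\infty=o(N)$.*

*Then, for every $F$ and $M$, reactive caching is asymptotically optimal:*

$$\lim_{N\to\infty}\mathbb E[H_N-\tilde H_N]=0.$$

*Proof:* In case (a), discard the files of popularity zero, which are almost surely never requested, and let $p_0$ be the smallest remaining popularity.

In both cases, $\mathbb E|q_n-p_n(f_n)|\le F/\sqrt n$. Indeed, the left side vanishes for true popularities, and under a fixed profile each file's empirical frequency is unbiased with variance at most $1/n$. Together with Proposition 1, this gives $\sum_{n\le N}\mathbb E[u_n]=o(N)$. Now apply (1) and (7). ∎

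### C. Convergence Rate

This subsection is not needed for Theorem 1. Proposition 1 of [1] asserts a total learning error of $O(N^\mu)$ for some $\mu<1$. Under the finite aspect ratio used there, the argument above gives a sharper rate.

**Corollary 1.** *If Assumption 1 holds, $\mathcal V$ has finite aspect ratio and $\mathbb E[T]<\infty$, then*

$$\sum_{n\le N}\mathbb E|\tilde q_n-q_n|=O(\log N).$$

*If also the profile is fixed and $q_n=p(f_n)$, then $\mathbb E[H_N-\tilde H_N]=O((\log N)/N)$.*

*Proof:* The set $\mathcal V\subseteq\mathbb R^d$ is bounded and uniformly separated, hence finite. Centers are distinct points of $\mathcal V$, so $\Delta_n$ never exceeds a constant $\Delta^*$.

In the proof of Lemma 1, take $\varepsilon$ so small that $B_n$ occurs for every main-stage request with $r_n>0$. Since $\Pr(B_n)\le(1+\Delta^*/\varepsilon)b_n$, (4) gives

$$\sum_n\mathbb E[a_n]\le\mathbb E[T]+\sum_n\Pr(B_n)<\infty.$$

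Each $a_j$ has total weight at most $\sum_{k\le N}1/k$ in $\sum_{n\le N}\bar a_n$, so the first claim follows from (6). The second follows from (7) after discarding files of popularity zero. ∎

## V. COUNTEREXAMPLES

In all three examples, $M=1$, $\kappa=2$, $z=1$, the requests are independent, and $\nu_n=q_n=p_n(f_n)$. Assumption 1 then holds with $\beta=1$, and the aspect ratio is finite.

### A. Vanishing Popularity

Let $\delta=1/4$, $p_1=(1,0,0)$, and $p_n=(0,\frac12,\frac12)$ for $n\ge2$. Both contexts become centers on first appearance, so $T=0$ and all estimates are exact. File 1 is cached with score $1$ and is never requested again or evicted. The reactive CHR is $0$, whereas the optimal CHR tends to $1/2$. Hence the lower bound in Theorem 1(b) cannot be omitted, even if the profile changes only once.

### B. Persistent Variation

Let $\delta=1/4$, and let the profile switch between $(\frac23,\frac13)$ and $(\frac13,\frac23)$ every $\phi$ requests. Again $T=0$ and the estimates are exact.

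Suppose that, within a period, a request for the less popular file precedes a request for the more popular one. The period then ends with the latter cached with score $2/3$. The probability of this event tends to $1$ as $\phi\to\infty$.

After the switch, that file stays cached until it has been requested, which takes $3$ requests on average, and the other file has then been requested, which takes a further $3/2$. Each of these requests contributes $1/3$ to the sum in (1). The expected loss in every period after the first is therefore at least $3/2-o(1)$ as $\phi\to\infty$.

For a large fixed $\phi$, the CHR gap thus stays bounded away from zero. This remains true if the informed benchmark may load a file only when that file is requested, since such a scheme need lose only $\frac32\cdot\frac13=\frac12$ per period. Hence the variation condition cannot be omitted.

### C. Initial Clustering Radius

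Let $\delta=1$, and fix $p=(0.4,0.35,0.25)$. Only one cluster is ever opened, so $\tilde q_n$ is the running mean of the $q_j$. It tends almost surely to $\sum_f p(f)^2=0.345$.

With probability tending to $0.14$, we have $f_{n-2}=1$, $f_{n-1}=2$ and $\tilde q_{n-2}<0.35$. On this event $\tilde q_{n-1}>\tilde q_{n-2}$, so file 1 is not in $\mathcal S_n$, and request $n$ contributes at least $0.05$ to the sum in (1). Therefore

$$\liminf_{N\to\infty}\mathbb E[H_N-\tilde H_N]\ge0.007.$$

The initialization condition in Assumption 2 cannot be omitted, even for a fixed profile.

## VI. CONCLUSION

Under Assumptions 1 and 2, the reactive scheme of [1] attains the optimal CHR asymptotically for every fixed profile. When fed current popularities, it also does so for profiles that are bounded away from zero and have sublinear total variation. The proof rests on two facts: the clustering threshold grows at most linearly in expectation, and two accurate rounds of requests repair any cache. We have not tried to optimize the dependence of (7) on $F$, $M$ and $p_0$.
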